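# The Best Exponent of Potential Gauge Functions and Applications

Claude

*Autonomous unpublished manuscript*

*Abstract:* Given a concave gauge function $\varphi$ of a regular cone in a reflexive Banach space, we determine the pairs $(p,q)$ for which the potential $t^p/\varphi^q$ is convex on a base. We then optimize over $\varphi$: the least $p$ for which some $(t/\varphi)^p$ is convex on every base is the best constant in a martingale inequality.

For the norm cone of an infinite dimensional space $L^r$, $1<r\le 2$, this exponent equals $\frac14(\gamma+\gamma^{-1})^2$, where $\gamma=1+\sqrt{2/(r-1)}$, and we give an optimal gauge. The same exponent works for the Schatten $r$-norm on real symmetric matrices of any order, and no smaller one works for all orders.

*Key Words:* Concave gauge function, potential function, norm cone, martingale, Schatten norm.

## 1 Introduction

Interior point methods represent a cone by a function which is positive inside the cone and vanishes on its boundary. Karmarkar's method uses the geometric mean on the positive orthant, and the associated potential, in multiplicative form, is convex on the simplex; see Imai [10], Crouzeix-Ferland-Schaible [7] and Maréchal [13]. Barbara and Crouzeix [2] replaced the geometric mean by an arbitrary concave gauge function $\varphi$ of a cone $K$. Their main result on the potential
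$$f(x,t)=t^p/\varphi(x)^q ,$$
theorem 7.1 of [2], tests its convexity on a base, for $p\ge q$, by a family of conditions on the dual gauge. The gauge is given in advance, and the admissible exponents have to be found case by case.

Here the gauge is an unknown. We attach to $K$ a number $\nu(K)$ such that some gauge makes $f$ convex on every base if and only if
$$p\ge 1+q\,(1-1/\nu(K)) .$$
For $p=q$ this reads $p\ge\nu(K)$. To our knowledge, the best upper bounds available for this number come from the self-concordant barriers of Nesterov and Nemirovskii [14]. For the cone $\{(u,x):\|x\|_r\le u\}$ in $\mathbb R\times\mathbb R^n$, with $1<r<2$, the parameter of such a barrier is at least of order $n^{2/r-1}$, by a result of Bubeck, Cohen, Lee and Li [5]. We prove that the exponent is bounded independently of $n$, and that its limit is exactly
$$\nu_r=\tfrac14(\gamma+\gamma^{-1})^2,\qquad \gamma=1+\sqrt{2/(r-1)} .\tag{1.1}$$
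Thus $\nu_2=2$, $\nu_{3/2}=25/9$, and $\nu_r\sim 1/(2(r-1))$ as $r\to1$. Our results concern convexity only; we claim no complexity bound for an algorithm.

Section 2 treats a given gauge and a given base, for all positive $p$ and $q$, and corrects the dual test of [2]. In section 3 we characterize $\nu(K)$ and show that it is attained. Section 4 identifies the spaces in which a finite exponent can be obtained on each base. In section 5 we construct a barrier function for a class of norm cones. We prove that it is optimal for infinite dimensional Lebesgue spaces in section 6, and we apply it to real symmetric matrices in section 7.

Our notation is close to that of [2]. The space $E$ is a real reflexive Banach space with dual $E'$, and we write $e(x)$ or $\langle e,x\rangle$ for $e\in E'$. The cone $K\subset E$ is *regular*: it is closed and convex, and both $K$ and $K^+=\{e\in E':e\ge0\text{ on }K\}$ have nonempty interior. For $e\in K^+\setminus\{0\}$ we set
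$$\Omega_e=\{x\in int(K):e(x)=1\},$$
and we call $\Omega_e$ a *base* when $e\in int(K^+)$. Potentials are considered on $\Omega_e\times(0,+\infty)$.

We denote by $\mathscr G(K)$ the set of concave gauge functions with domain $K$. These are the upper semicontinuous, concave, positively homogeneous functions which are nonnegative and not identically zero on $K$, and equal to $-\infty$ outside $K$. Such a function $\varphi$ is positive and continuous on $int(K)$, and $\varphi(x+x')\ge\varphi(x)$ for $x,x'\in K$. It is a *barrier function* if it vanishes on the boundary of $K$. Its dual is $\varphi^\oplus(y)=\inf\{\langle y,x\rangle:\varphi(x)\ge1\}$. We put $t_+=\max(t,0)$.

We shall often use the following fact. A positive, positively homogeneous function on $int(K)$ is concave as soon as it is concave on one set $\Omega_e$, or as soon as its logarithm is concave (Newman [15]). Its upper semicontinuous closure then belongs to $\mathscr G(K)$.

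## 2 Convexity on a Given Base

*Definition 2.1: For $\varphi\in\mathscr G(K)$ and $e\in K^+\setminus\{0\}$, let $\nu(\varphi,e)\in[1,+\infty]$ be the infimum of the numbers $m\ge1$ such that $\ln e-m\ln\varphi$ is convex on $int(K)$.*

The function $-\ln\varphi$ is convex, and convexity passes to pointwise limits. Hence the admissible numbers $m$ are exactly the reals $m\ge\nu(\varphi,e)$. For fixed $m$, the admissible $e$ form a closed subset of $K^+\setminus\{0\}$.

*Theorem 2.1: Let $\varphi\in\mathscr G(K)$ and $e\in K^+\setminus\{0\}$.*

i) *For $p,q>0$, the function $t^p/\varphi(x)^q$ is convex on $\Omega_e\times(0,+\infty)$ if and only if*
$$p\ge1+q\,(1-1/\nu(\varphi,e)).$$

ii) *For $m>1$, the following statements are equivalent:*

   a) *$\nu(\varphi,e)\le m$;*

   b) *$\varphi^{m/(m-1)}$ is concave on $\Omega_e$;*

   c) *for every $y\in E'$, the function $\Theta(\mu)=[\varphi^\oplus(y+\mu e)]_+^m$ is convex on $\mathbb R$.*

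*Proof:* For $p>1$, $\psi>0$ and $t\in\mathbb R$ we have
$$\frac{t_+^p}{\psi^{p-1}}=\max_{u\ge0}\{pu^{p-1}t-(p-1)u^p\psi\},\qquad \min_{t>0}\Big\{\frac{t^p}{\psi^{p-1}}-pt\Big\}=-(p-1)\psi .\tag{2.1}$$
The definition of $\varphi^\oplus$ and homogeneity give
$$[\varphi^\oplus(y)]_+=\inf_{x\in int(K)}\langle y,x\rangle_+/\varphi(x).\tag{2.2}$$

ii) Set $\psi=\varphi^{m/(m-1)}$. The function $(\varphi^m/e)^{1/(m-1)}$ is positively homogeneous and equals $\psi$ on $\Omega_e$. Hence (a) and (b) are equivalent. By (2.2),
$$\Theta(\mu)=\inf_{x\in\Omega_e}(\langle y,x\rangle+\mu)_+^m/\psi(x)^{m-1}.$$
If (b) holds, the expression under the infimum is convex in $(x,\mu)$ by (2.1), and (c) follows.

Assume (c). Let $x_0\in\Omega_e$ and let $y$ be a supergradient of $\varphi$ at $x_0$, so that $y\ge\varphi$ on $K$ with equality at $x_0$. Then $\Theta(0)=1$ and $\Theta(\mu)\le(1+\mu/\varphi(x_0))_+^m$. Since $\Theta$ is convex, this forces $\Theta(\mu)\ge1+m\mu/\varphi(x_0)$. Taking $\mu=t-\langle y,x\rangle$, we obtain for $x\in\Omega_e$ and $t>0$
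$$t^m/\psi(x)^{m-1}\ge1+m(t-\langle y,x\rangle)/\varphi(x_0).$$
The choice $t=\psi(x)\varphi(x_0)^{-1/(m-1)}$ yields
$$(m-1)\psi(x)/\psi(x_0)\le m\langle y,x\rangle/\varphi(x_0)-1,$$
with equality at $x_0$. So $\psi$ has an exact affine majorant at each point of $\Omega_e$, and (b) holds.

i) Write $\nu=\nu(\varphi,e)$. For $a>0$, the function $\varphi^a$ is concave on $\Omega_e$ if and only if $1/a\ge1-1/\nu$. This is (ii) when $a>1$, and both statements hold when $a\le1$.

If $p>1$, the two formulas (2.1) show that $f=t^p/\varphi^q$ is convex if and only if $\varphi^{q/(p-1)}$ is concave on $\Omega_e$, which gives the result. If $p<1$, then $f$ is not convex in $t$. Finally let $p=1$. If $f$ is convex, so is $f^{1+\varepsilon}$ for all $\varepsilon>0$, and the first case gives $\nu=1$. Conversely, if $\nu=1$, then $f$ is the limit of the convex functions $t^{1+\varepsilon}/\varphi^q$. □

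*Remark 2.1:* The first formula in (2.1) is an instance of the generalized perspective operation of Maréchal [13]. Concavity of a power of $\varphi$ on a base appears in section 9 of [2] as a test for quasiconvexity.

*Remark 2.2:* Theorem 7.1(i) of [2] requires the convexity of $\Theta$ only where $y+\mu e\in K^+$. This is equivalent to (c) when $e\in int(K^+)$ and $\varphi^\oplus$ is a barrier function, but it is not sufficient in general. Take $\varphi(x)=\min(x_1,x_2)$ on $[0,+\infty)^2$ and $e=(1,1)$. Then $\varphi^\oplus(y)=y_1+y_2$ on $K^+$, so the restricted condition holds for every $p=q\ge1$. However, the potential equals $(t/x_1)^p$ where $x_1<x_2$, and the Hessian of this function has negative determinant.

## 3 The Best Exponent of a Cone

*Definition 3.1: We set*
$$\nu(\varphi)=\sup_{e\in int(K^+)}\nu(\varphi,e),\qquad \nu(K)=\inf_{\varphi\in\mathscr G(K)}\nu(\varphi).$$

By the closedness noted above, the supremum is unchanged if $e$ ranges over $K^+\setminus\{0\}$.

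*Remark 3.1:* Suppose that $F=-m\ln\varphi$ is of class $C^2$. Then $\nu(\varphi)\le m$ means that $F''(x)[h,h]\ge e(h)^2/e(x)^2$ for all $e\in K^+\setminus\{0\}$. Equivalently, all the Dikin ellipsoids $\{x+h:F''(x)[h,h]\le1\}$ lie in $K$. Self-concordant barriers have this property [14]; see Hildebrand [9] for its projective form. So in finite dimension $\nu(K)$ is at most the parameter of any logarithmically homogeneous self-concordant barrier of $K$. In particular, the canonical barrier [8] gives $\nu(K)\le\dim E$.

Fix $o\in int(K)$ and let $\omega(x)=\max\{\mu:x-\mu o\in K\}$ for $x\in K$. This is a concave gauge function, and monotonicity gives $\varphi\ge\varphi(o)\,\omega$ on $K$ for all $\varphi\in\mathscr G(K)$.

A *test starting at $x$* consists of a martingale $x_0=x,x_1,\dots,x_N$ with values in $int(K)$, on a finite probability space with filtration $(\mathscr F_j)$, and of random elements $e_1,\dots,e_N$ of $K^+\setminus\{0\}$ such that $e_j$ is $\mathscr F_{j-1}$-measurable. We allow $N=0$. The *gain* of the test is
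$$\Gamma=\mathbb E\sum_{j=1}^N\ln\frac{e_j(x_{j-1})}{e_j(x_j)} .$$

*Theorem 3.1:*

i) *Let $m\ge1$. There is $\varphi\in\mathscr G(K)$ with $\nu(\varphi)\le m$ if and only if every test starting at $o$ satisfies*
$$\Gamma\le-m\,\mathbb E\ln\omega(x_N).\tag{3.1}$$

ii) *The infimum defining $\nu(K)$ is attained. If it is finite, every minimizer is a barrier function.*

iii) *Given $p,q>0$, some $\varphi\in\mathscr G(K)$ makes $t^p/\varphi^q$ convex on every base if and only if $p\ge1+q(1-1/\nu(K))$. A minimizer in (ii) works for all these pairs.*

*Proof:*

i) Let $\nu(\varphi)\le m$ and $F=-m\ln\varphi$. Apply Jensen's inequality, conditionally on $\mathscr F_{j-1}$, to the convex function $F+\ln e_j$. Summing over $j$ gives
$$\Gamma\le\mathbb EF(x_N)-F(o)\le-m\,\mathbb E\ln\omega(x_N).$$

Conversely, assume (3.1). For $x\in int(K)$ define
$$F(x)=\inf\{-m\,\mathbb E\ln\omega(x_N)-\Gamma\},$$
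the infimum being over the tests starting at $x$. Then $F(x)\le-m\ln\omega(x)<+\infty$ and $F(o)=0$. Scaling the tests shows that $F(\lambda x)=F(x)-m\ln\lambda$ for $\lambda>0$.

Let $x=\theta x'+(1-\theta)x''$ with $x',x''\in int(K)$ and $\theta\in(0,1)$, and let $e\in K^+\setminus\{0\}$. Take tests starting at $x'$ and $x''$, brought to the same length by adding constant steps. Form a test starting at $x$ which first moves to $x'$ or $x''$ with probabilities $\theta$ and $1-\theta$, with $e_1=e$, and then follows the corresponding test. Taking infima, we get
$$(F+\ln e)(x)\le\theta(F+\ln e)(x')+(1-\theta)(F+\ln e)(x'').$$
Every point of $int(K)$ is an end point of a segment in $int(K)$ with $o$ in its relative interior. Since $F(o)=0$, it follows that $F$ never equals $-\infty$. Thus $F+\ln e$ is finite and convex, and so is $F$. The function $\exp(-F/m)$ is positively homogeneous and has a concave logarithm. Its closure is the required gauge.

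ii) If $\nu(K)=+\infty$ there is nothing to prove. Otherwise (3.1) holds for all $m>\nu(K)$, hence for $m=\nu(K)$, and (i) provides a minimizer.

Let $\varphi$ be any minimizer and $x$ a boundary point of $K$. Choose $e\in K^+\setminus\{0\}$ with $e(x)=0$. The function $\mu\mapsto(\ln e-m\ln\varphi)(x+\mu o)$ is finite and convex on $(0,+\infty)$, so it is bounded below on $(0,1]$. Hence $\varphi(x)^m\le\varphi(x+\mu o)^m\le C\mu$ for these $\mu$, and $\varphi(x)=0$.

iii) This follows from (ii) and theorem 2.1(i). □

*Remark 3.2:* Building an extremal function from a martingale inequality is the method of Pisier [16] and Burkholder [6]. A random walk is used in [5] to bound the parameter of self-concordant barriers from below.

*Corollary 3.1: If $E_0$ is a closed subspace containing $o$, then $\nu(K\cap E_0)\le\nu(K)$. If $E_1\subset E_2\subset\cdots$ are such subspaces and their union is dense, then $\nu(K)=\lim_n\nu(K\cap E_n)$.*

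*Proof:* Since $E_0$ meets $int(K)$, a linear form on $E_0$ which is nonnegative on $K\cap E_0$ extends to an element of $K^+$ (Krein's theorem). Restricting a gauge to $E_0$ therefore proves the first assertion.

For the second, let $m\ge\sup_n\nu(K\cap E_n)$ be finite and take a test in $K$ starting at $o$. Approximate the finitely many values of $x_N$ by points of some $E_n$, and correct them by a common small vector so that the mean is still $o$. Conditional expectations, together with the restrictions of the $e_j$, then give a test in $K\cap E_n$. It satisfies (3.1). By continuity, so does the original test. □

## 4 Existence of Convex Potentials

When $\nu(\varphi,e)=+\infty$, the potential is convex only for $p\ge q+1$, a range in which every gauge works. We now ask when this can be avoided on all bases, allowing the exponent to depend on the base.

A norm has *modulus of convexity of power type 2* if, for some $c>0$, the conditions $\|x\pm h\|\le1$ imply $\|x\|\le1-c\|h\|^2$. This is equivalent (see [1]) to the existence of $c>0$ such that
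$$\|x+h\|^2+\|x-h\|^2\ge2\|x\|^2+c\|h\|^2\quad\text{for all }x,h.\tag{4.1}$$

*Theorem 4.1: For a regular cone $K\subset E$, the following statements are equivalent.*

i) *$E$ has an equivalent norm with modulus of convexity of power type 2.*

ii) *Some barrier function $\varphi\in\mathscr G(K)$ satisfies $\nu(\varphi,e)<+\infty$ for all $e\in int(K^+)$.*

iii) *Some $\varphi\in\mathscr G(K)$ satisfies $\nu(\varphi,e)<+\infty$ for all $e$ in a nonmeagre subset of $int(K^+)$.*

*Proof:* Assume (i) and use a norm satisfying (4.1). Choose $e_0\in int(K^+)$ with $e_0(x)\ge2\|x\|$ on $K$. Let $\varphi_1\in\mathscr G(K)$ be the gauge equal to $1-\|x\|^2$ on $\Omega_{e_0}$. Along a line of unit speed in $\Omega_{e_0}$ we have $3/4\le\varphi_1\le1$, $|\varphi_1'|\le1$, and $\varphi_1''\le-c$ in the sense of distributions.

Let $e\in int(K^+)$. It is bounded below on $\Omega_{e_0}$ by a positive constant. Along the same line, $\chi=\varphi_1^{1+\varepsilon}e^{-\varepsilon}$ satisfies
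$$\chi''=(1+\varepsilon)\chi\Big[\frac{\varphi_1''}{\varphi_1}+\varepsilon\Big(\frac{\varphi_1'}{\varphi_1}-\frac{e'}{e}\Big)^2\Big].$$
This is nonpositive for a small $\varepsilon>0$ which does not depend on the line. So the positively homogeneous function $\chi$ is concave on $int(K)$, and $\nu(\varphi_1,e)\le1+1/\varepsilon$. The distance $\varphi_0(x)$ from $x\in K$ to $E\setminus K$ is a concave barrier function. Hence $\varphi=(\varphi_0\varphi_1)^{1/2}$ is one too, and $\nu(\varphi,e)\le2+2/\varepsilon$. This proves (ii).

Statement (ii) implies (iii) by Baire's theorem.

Assume (iii). The sets $\{e\in int(K^+):\nu(\varphi,e)\le m\}$, $m\in\mathbb N$, are relatively closed, so one of them contains a closed ball of radius $\delta>0$. Put $F=-m\ln\varphi$ for this $m$. Choose a closed ball of centre $o$ and radius $\rho$, contained in $int(K)$, on which $F$ is Lipschitz. For each $h$, some $e$ in the first ball has $|e(h)|\ge\delta\|h\|$. Therefore, if $x\pm h$ lie in the second ball,
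$$F(x+h)+F(x-h)-2F(x)\ge-\ln\big(1-e(h)^2/e(x)^2\big)\ge c\|h\|^2,$$
with $c>0$ independent of $x$ and $h$.

For $\|x\|\le\rho$ set $U(x)=F(o+x)+F(o-x)-2F(o)$. This function is even, convex and Lipschitz, with $U(0)=0$ and $U(x)\ge c\|x\|^2$. So $B=\{U\le c\rho^2/4\}$ is the unit ball of an equivalent norm, and $\|x\|\le\rho/2$ on $B$. If $x\pm h\in B$, then $U(x)\le c\rho^2/4-c\|h\|^2$. Hence $B$ contains the ball of centre $x$ and radius $c'\|h\|^2$, for a fixed $c'>0$. This proves (i). □

*Remark 4.1:* The passage from a uniformly convex function to a norm is a known argument, see [4]. For $2<r<+\infty$, the space $L^r(0,1)$ does not have cotype 2, so it fails (i); see [12, section 1.e]. In that space, for every regular cone and every gauge, $(t/\varphi)^p$ is nonconvex on a generic base for all $p>0$.

## 5 A Barrier Function for Norm Cones

For a nonzero reflexive Banach space $X$, let
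$$K_X=\{(u,x)\in\mathbb R\times X:\|x\|\le u\}.$$
This cone is regular, and $K_X^+=K_{X'}$ for the pairing $uv+\langle y,x\rangle$.

Fix $r\in(1,2]$. Set $s=r/(r-1)$ and $\sigma=s-1=1/(r-1)$, so that $\gamma=1+\sqrt{2\sigma}$ in (1.1). Define
$$k=\frac{(\gamma^2+1)(\gamma+1)}{4\gamma^2},\qquad l=\frac{(\gamma^2+1)(\gamma-1)}{4\gamma},\qquad\beta=\frac kl .$$
Then $k+l=\nu_r$. With $\Delta=\gamma^2-2\gamma-1=2(\sigma-1)\ge0$, expansion gives
$$k-1=\frac{(\gamma-1)\Delta}{4\gamma^2},\qquad l-1=\frac{(\gamma+1)\Delta}{4\gamma},\qquad l-k=\frac{(\gamma^2+1)\Delta}{4\gamma^2}.$$
Using also $\sigma=(\gamma-1)^2/2$, we obtain
$$1\le k\le l,\qquad l(l-1)=\gamma^2k(k-1),\qquad\sigma-l=\gamma(k-1).\tag{5.1}$$
We define on $K_X$
$$\varphi_r(u,x)=(u-\|x\|)^{l/\nu_r}\,(u+\|x\|/\beta)^{k/\nu_r}.\tag{5.2}$$
For instance, $\varphi_2=(u^2-\|x\|^2)^{1/2}$ and $\varphi_{3/2}=(u-\|x\|)^{3/5}(u+\frac32\|x\|)^{2/5}$.

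*Theorem 5.1:*

i) *$\varphi_r$ is a concave barrier function of $K_X$, and on $K_{X'}$*
$$\varphi_r^\oplus(v,y)=(v-\|y\|)^{k/\nu_r}(v+\beta\|y\|)^{l/\nu_r}.$$

ii) *Assume that, for all $y,z\in X'$, the function $\mu\mapsto\|y+\mu z\|^s$ is of class $C^2$ and*
$$\frac{d^2}{d\mu^2}\|y+\mu z\|^s\Big|_{\mu=0}\le s(s-1)\|y\|^{s-2}\|z\|^2 .\tag{5.3}$$
*Then $\nu(\varphi_r)\le\nu_r$.*

*Proof:*

i) Put $\rho=\|x\|$. As a function of $(u,\rho)$, the expression (5.2) is a weighted geometric mean of linear functions, so it is concave. It is nonincreasing in $\rho\in[0,u]$, since its logarithmic derivative is
$$\frac l{\nu_r}\Big(\frac1{u+\rho/\beta}-\frac1{u-\rho}\Big)\le0 .$$
Hence $\varphi_r$ is concave. It is clearly a barrier function.

Let $\eta=\|y\|\le v$. The infimum of $uv+\langle y,x\rangle$ over $\|x\|=\rho$ is
$$uv-\rho\eta=\frac l{\nu_r}(u-\rho)(v+\beta\eta)+\frac k{\nu_r}(u+\rho/\beta)(v-\eta).$$
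By the arithmetic-geometric mean inequality, this is at least $\varphi_r(u,x)$ times the announced expression. If $\eta<v$, equality holds for the $\rho\in[0,u)$ such that
$$\frac{u-\rho}{u+\rho/\beta}=\frac{v-\eta}{v+\beta\eta}.$$
If $\eta=v$, the quotient $(uv-\rho\eta)/\varphi_r$ tends to $0$ as $\rho\to u$. The formula follows from (2.2).

ii) We verify condition (c) of theorem 2.1 with $m=\nu_r$ and $e=(1,z)$, $\|z\|<1$. Given $(v,y)\in\mathbb R\times X'$, set
$$\eta(\mu)=\|y+\mu z\|,\qquad A=v+\mu-\eta,\qquad B=v+\mu+\beta\eta .$$
The function $A$ is increasing and has a unique zero $\mu_0$. We have $\Theta=0$ for $\mu\le\mu_0$ and $\Theta=A^kB^l$ for $\mu\ge\mu_0$. Since $\Theta$ is continuous and nonnegative, it suffices to prove that it is convex on $(\mu_0,+\infty)$.

Consider a point of this interval where $\eta>0$. Put $c=\eta'$, so that $|c|<1$. Inequality (5.3), applied at $y+\mu z$, gives
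$$\eta\eta''\le\sigma(1-c^2).$$
Let $a=(1-c)/A$ and $b=(1+\beta c)/B$. Since $l\beta=k$ and $B-A=(1+\beta)\eta$,
$$\frac{\Theta''}{\Theta}=k(k-1)a^2+2kl\,ab+l(l-1)b^2-\frac{k(1+\beta)\,\eta\eta''}{AB}.$$
Now $(1+\beta)(1+c)\le2(1+\beta c)$, because $(1-\beta)(1-c)\ge0$. The last term is therefore at least $-2k\sigma ab$. By (5.1),
$$\frac{\Theta''}{\Theta}\ge k(k-1)a^2-2k(\sigma-l)ab+l(l-1)b^2=k(k-1)(a-\gamma b)^2\ge0 .$$

It remains to consider the zeros of $\eta$. If $\eta$ vanishes identically, then $\Theta=(v+\mu)_+^{\nu_r}$. Otherwise $\eta$ has at most one zero. If this zero lies in $(\mu_0,+\infty)$, then $\Theta$ is of class $C^1$ near it, because the partial derivative of $A^kB^l$ with respect to $\eta$ vanishes at $\eta=0$. So $\Theta$ is convex in all cases. □

*Remark 5.1:* A product of powers of two linear forms in the norms is also the shape of Burkholder's function for martingale transforms. The form of (5.2) is borrowed from that theory.

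## 6 Application to the Lebesgue Spaces

We denote by $\ell^r_n$ the space $\mathbb R^n$ with the norm $\|\cdot\|_r$.

*Theorem 6.1: Let $1<r\le2$.*

i) *If $X$ is an infinite dimensional space $L^r$, over any measure, then $\nu(K_X)=\nu(\varphi_r)=\nu_r$. Consequently, for $p,q>0$, some concave gauge function of $K_X$ makes $t^p/\varphi^q$ convex on every base if and only if*
$$p\ge1+q\Big(\frac{\gamma^2-1}{\gamma^2+1}\Big)^2,$$
*and $\varphi_r$ works for all these pairs.*

ii) *For $X=\ell^r_n$ we have $\nu(\varphi_r)\le\nu_r$. The sequence $\nu(K_{\ell^r_n})$ is nondecreasing and tends to $\nu_r$.*

The lower bounds come from the following result. No smoothness or symmetry of the gauge is assumed.

*Proposition 6.1: If $1<r\le2$ and $X=L^r(0,1)$, then $\nu(\varphi)\ge\nu_r$ for every $\varphi\in\mathscr G(K_X)$.*

*Proof:* Suppose that $\nu(\varphi)\le m<+\infty$. Normalize $\varphi(1,0)=1$, so that $\varphi(u,x)\ge u-\|x\|$, and put $F=-m\ln\varphi$. Define
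$$g(\rho)=\sup_{\|x\|=1}F(1,\rho x)\quad(0<\rho<1),\qquad G(\tau)=g(1-\exp(-\tau))\quad(\tau>0).$$
Then $g$ is finite and convex, and $G(\tau)\le m\tau$. By homogeneity,
$$F(u,x)\le-m\ln u+G\Big(\ln\frac u{u-\|x\|}\Big)\qquad\text{if }0<\|x\|<u.\tag{6.1}$$
Since $g$ is convex, $G$ has a second order expansion at almost every $\tau$. Its second derivative in the sense of distributions is a measure with nonnegative singular part, whose density is the pointwise second derivative $G''$.

Fix a large $\tau$ at which the expansion exists, and set
$$\delta=\exp(-\tau),\quad\rho=1-\delta,\quad\zeta=\frac{\gamma+1}{\gamma-1},\quad c=1-\zeta\delta,\quad b=\sqrt{\sigma\rho\delta(1-\gamma^{-2})}.$$
Let $\|x\|=1$. The probability measure $P$ with density $|x|^r$ has no atoms, so there is a function $\xi$ with values $\pm1$ such that $\int\xi\,dP=c$. The function $w=(\xi-c)/\sqrt{1-c^2}$ has mean $0$ and variance $1$ under $P$. Consider the line and the linear form
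$$x_\mu=\big(\rho+\mu(1-\delta/\gamma-bw)\big)x,\qquad e=\big(1,\,-\xi\,|x|^{r-1}\operatorname{sgn}x\big).$$
The second component of $e$ has norm $1$ in $L^s$, so $e\in K_X^+$. The two functions
$$D(\mu)=1+\mu-\|x_\mu\|,\qquad\pi(\mu)=e(1+\mu,x_\mu)$$
depend only on the law of $\xi$, and not on $x$.

The function $D$ is smooth near $0$, with
$$D(0)=\delta,\qquad D'(0)=\delta/\gamma,\qquad D''(0)=-(r-1)b^2/\rho=-\delta(1-\gamma^{-2}).$$
Hence $T(\mu)=\ln((1+\mu)/D(\mu))$ satisfies
$$T(0)=\tau,\qquad T'(0)=1-1/\gamma,\qquad T''(0)=0 .$$
The function $\pi$ is affine:
$$\pi(\mu)=1-c\rho+\mu\big(1-c+c\delta/\gamma+b\sqrt{1-c^2}\big).$$
Since $2\sigma\zeta=\gamma^2-1$, we have $b\sqrt{1-c^2}\sim\delta(\gamma-1/\gamma)$ as $\tau\to+\infty$. Therefore
$$\frac{\pi'(0)}{\pi(0)}\longrightarrow\frac{\zeta+\gamma}{1+\zeta}=\frac{\gamma^2+1}{2\gamma}=\sqrt{\nu_r}.\tag{6.2}$$

Write the midpoint inequality for the convex function $F+\ln e$ at the points $(1\pm\mu,x_{\pm\mu})$. Bound the two outer values of $F$ by (6.1), and then take the supremum over $x$ in the central value $F(1,\rho x)$. For small $\mu$ this gives
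$$-m\ln(1-\mu^2)+G(T(\mu))+G(T(-\mu))-2G(\tau)\ge-\ln\frac{\pi(\mu)\pi(-\mu)}{\pi(0)^2}.$$
Divide by $\mu^2$ and let $\mu\to0$. Since $T''(0)=0$, the first derivative of $G$ drops out, and
$$m+(1-1/\gamma)^2G''(\tau)\ge(\pi'(0)/\pi(0))^2 .$$
If $m<\nu_r$, then (6.2) shows that $G''$ is bounded below by a positive constant for almost all large $\tau$. So $G$ grows at least quadratically, which contradicts $G(\tau)\le m\tau$. □

*Proof of Theorem 6.1:* In any space $L^s$ with $s\ge2$, the function $\|y+\mu z\|^s$ is of class $C^2$, and its second derivative at $0$ is $s(s-1)\int|y|^{s-2}z^2$. Hölder's inequality gives (5.3). Thus $\nu(\varphi_r)\le\nu_r$ in both (i) and (ii).

By corollary 3.1, $\nu(K_{\ell^r_n})$ is nondecreasing. The dyadic step functions of level $j$ form a subspace of $L^r(0,1)$ isometric to $\ell^r_{2^j}$. These subspaces increase and their union is dense. Corollary 3.1 and proposition 6.1 then give (ii).

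Every infinite dimensional space $L^r$ contains all the $\ell^r_n$ isometrically, so $\nu(K_X)\ge\nu_r$. The last assertion of (i) follows from theorem 3.1(iii). □

*Remark 6.1:* The restriction $r\le2$ is necessary. For $2<r<+\infty$, theorem 4.1 gives $\nu(K_X)=+\infty$ for $X=L^r(0,1)$. By corollary 3.1, $\nu(K_{\ell^r_n})$ then tends to $+\infty$.

## 7 Application to Real Symmetric Matrices

Let $S^r_n$ be the space of real symmetric $n\times n$ matrices with the Schatten norm $\|A\|_r=(trace\,|A|^r)^{1/r}$. Its dual, for the pairing $trace(AB)$, is $S^s_n$.

*Theorem 7.1: Let $1<r\le2$.*

i) *For every $n$, the barrier function $\varphi_r$ of $K_{S^r_n}$ satisfies $\nu(\varphi_r)\le\nu_r$. In particular $(t/\varphi_r)^p$ is convex on every base for all $p\ge\nu_r$.*

ii) *The sequence $\nu(K_{S^r_n})$ tends to $\nu_r$. Hence no exponent smaller than $\nu_r$ works for all $n$, whatever the gauges.*

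*Proof:*

i) We verify (5.3). Estimates of this type are due to Ball, Carlen and Lieb [1]; we give a direct argument. The case $s=2$ is immediate, so let $a=s-2>0$.

The function $trace\,|Y|^s$ is of class $C^2$. If $Y=diag(\lambda)$, which we may assume, its second derivative in the direction $Z$ is (Lewis-Sendov [11])
$$s(s-1)\int_0^1\sum_{i,j}|\theta\lambda_i+(1-\theta)\lambda_j|^aZ_{ij}^2\,d\theta .$$
It is thus enough to show that, for every $\theta\in[0,1]$,
$$Q=\sum_{i,j}\big(\theta|\lambda_i|+(1-\theta)|\lambda_j|\big)^aZ_{ij}^2\le\|Y\|_s^a\|Z\|_s^2 .$$
If $a\ge1$, convexity of $t^a$ gives $Q\le trace(|Y|^aZ^2)$, and Hölder's inequality for the trace concludes.

Let $0<a<1$. On the space of all real $n\times n$ matrices, with the Frobenius product, the operator
$$\mathscr M(W)=\theta|Y|W+(1-\theta)W|Y|$$
is symmetric positive semidefinite, and $Q=\langle Z,\mathscr M^aZ\rangle$. Write $Z=\sum z_iv_iv_i^t$ with orthonormal vectors $v_i$. The map $V:d\mapsto\sum d_iv_iv_i^t$ is an isometry from $\mathbb R^n$ into this space, and
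$$V^*\mathscr MV=diag(\kappa),\qquad\kappa_i=v_i^t|Y|v_i .$$
The function $t^a$ is operator concave, so $V^*\mathscr M^aV\preceq(V^*\mathscr MV)^a$; see [3, chapter V]. Consequently
$$Q\le\sum\kappa_i^az_i^2\le\|\kappa\|_s^a\|z\|_s^2\le\|Y\|_s^a\|Z\|_s^2 .$$
The last step uses $\kappa_i^s\le v_i^t|Y|^sv_i$, which is Jensen's inequality. Theorem 5.1 now applies.

ii) The diagonal matrices form a copy of $\ell^r_n$. Hence $\nu(K_{\ell^r_n})\le\nu(K_{S^r_n})\le\nu_r$, and theorem 6.1(ii) concludes. □

*Remark 7.1:* Let $1<r<2$. Lemma 11 of [5] states that every self-concordant barrier of the unit ball of $\ell^s_n$ has parameter at least of order $n^{1-2/s}=n^{2/r-1}$. Conjugation preserves the parameter of a logarithmically homogeneous self-concordant barrier, and restriction does not increase it [14]. The same lower bound therefore holds for such barriers of $K_{\ell^r_n}$ and of $K_{S^r_n}$. So the bound of remark 3.1 cannot give the dimension-free exponents of theorems 6.1 and 7.1.

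*Remark 7.2:* For $1<r<2$ we have determined the limits of $\nu(K_{\ell^r_n})$ and $\nu(K_{S^r_n})$, but not their values for a fixed $n\ge2$. For self-concordant barriers, the optimal parameter of the three-dimensional power cone was recently found by Zhang, Fu and Dai [17].

## References

[1] Ball K, Carlen EA, Lieb EH (1994) Sharp uniform convexity and smoothness inequalities for trace norms. Inventiones Mathematicae 115:463–482

[2] Barbara A, Crouzeix JP (1994) Concave gauge functions and applications. ZOR – Mathematical Methods of Operations Research 40:43–74

[3] Bhatia R (1997) Matrix analysis. Springer-Verlag, New York

[4] Borwein J, Guirao AJ, Hájek P, Vanderwerff J (2009) Uniformly convex functions on Banach spaces. Proceedings of the American Mathematical Society 137:1081–1091

[5] Bubeck S, Cohen MB, Lee YT, Li Y (2018) An homotopy method for $\ell_p$ regression provably beyond self-concordance and in input-sparsity time. arXiv:1711.01328

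[6] Burkholder DL (1984) Boundary value problems and sharp inequalities for martingale transforms. Annals of Probability 12:647–702

[7] Crouzeix JP, Ferland JA, Schaible S (1992) Generalized convexity on affine subspaces with an application to potential functions. Mathematical Programming 56:223–232

[8] Hildebrand R (2014) Canonical barriers on convex cones. Mathematics of Operations Research 39:841–850

[9] Hildebrand R (2021) Projectively self-concordant barriers on convex sets. arXiv:1909.01883

[10] Imai H (1988) On the convexity of the multiplicative version of Karmarkar's potential function. Mathematical Programming 40:29–32

[11] Lewis AS, Sendov HS (2001) Twice differentiable spectral functions. SIAM Journal on Matrix Analysis and Applications 23:368–386

[12] Lindenstrauss J, Tzafriri L (1979) Classical Banach spaces II. Springer-Verlag, Berlin

[13] Maréchal P (2001) On the convexity of the multiplicative potential and penalty functions and related topics. Mathematical Programming 89:505–516

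[14] Nesterov Y, Nemirovskii A (1994) Interior-point polynomial algorithms in convex programming. SIAM, Philadelphia

[15] Newman P (1969) Some properties of concave functions. Journal of Economic Theory 1:291–314

[16] Pisier G (1975) Martingales with values in uniformly convex spaces. Israel Journal of Mathematics 20:326–350

[17] Zhang RJ, Fu W, Dai YH (2026) The optimal barrier parameter of the three-dimensional power cone. arXiv:2611.06404
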